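# Explicit Eigenvalues and Order-Optimal Averaging Time for Periodic Gossip Algorithms on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of periodic gossip are known in closed form for a one-dimensional lattice with one common gossip weight. On $n$ nodes, the best convergence rate in that model is about $2\pi/n$. We treat an arbitrary tree in which each edge gossips once per period with its own fixed weight in $[0,1]$. We give weights for which all eigenvalues are explicit rational numbers. The resulting convergence rate is exactly $1/\beta$, where $\beta<n$ is the largest number of nodes left after deleting the two largest branches at a node. With a suitable gossip sequence, these weights reach relative error $\varepsilon$ within $4n+2\beta\ln(1/\varepsilon)$ periods. Conversely, every choice of weights and sequence needs at least $(1-\varepsilon)n/(2\pi)$ periods. At fixed accuracy, the optimal averaging time in this model is therefore $\Theta(n)$ periods on every tree. Finally, when gossips fail independently with probability $p$, the optimal mean-square averaging time of the lattice at fixed accuracy is $\Theta(n+pn^2/(1-p))$.

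## I. Introduction

A gossip algorithm computes the average of the values stored in a network through exchanges between pairs of neighbors [2]. In periodic gossip, the exchanges follow a fixed cycle and each node keeps a single state variable. The algorithm is then governed by one matrix, the product of the exchanges in a period. This matrix is generally not symmetric, which makes its eigenvalues hard to find and to optimize.

Kouachi, Dhuli and Singh [1, Theorem 4] computed these eigenvalues for the one-dimensional lattice with a common weight $w$. They also treated link failures at $w=1/2$ through the expected gossip matrix. The same iteration appears in load balancing as generalized dimension exchange, where Xu and Lau [3], [4] found the best common weight for the lattice, $w=1/(1+\sin(\pi/n))$. This corresponds to Young's optimal over-relaxation parameter [5] and gives a rate of about $2\pi/n$. For trees, Anderson, Yu and Morse [6] and Yu et al. [7] proved that the rate does not depend on the order of the edges.

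Fast averaging is also known in less restrictive models. Olshevsky [8] obtained linear time with an additional state variable and simultaneous communication with all neighbors. Time-varying weights give the exact average in finite time [9], [10].

In this paper, we keep pairwise updates, one state variable and constant weights, but let the weight depend on the edge. Our weights are those that gather the average at one node, a step used by Ko and Gao [9] in a time-varying scheme. On the lattice they equal $k/(k+1)$. These numbers also occur in perfect shuffling [11], and finite termination on the lattice is a short consequence of the gathering idea. Its continuous analogue is the finite extinction of a string with damping $1/x$ [12], [13]. Our contribution is the full spectrum and the convergence time of the *repeated* gathering step on an arbitrary tree, together with lower bounds that hold for all weights. We have not found these results in the literature. The construction applies to any connected network through a spanning tree, provided that the subtree sizes are known.

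### A. Main Contributions

(1) For every tree, we give weights in $(0,1)$ and obtain all eigenvalues in closed form (Theorem 2). The convergence rate is $1/\beta>1/n$. It is independent of $n$ on caterpillars of a given maximum degree.

(2) For these weights and an explicit gossip sequence, we bound the averaging time by $4n+2\beta\ln(1/\varepsilon)$ periods (Theorem 3).

(3) We prove that, on every tree, all fixed weights in $[0,1]$ and all sequences need at least $(1-\varepsilon)n/(2\pi)$ periods. The rate $1/\beta$ is also optimal up to an absolute constant when some node has all its branches of size at most $10^{-4}n$ (Theorem 4).

(4) We bound the mean-square averaging time under independent link failures. On the lattice, at fixed accuracy, the bounds match up to constants for all $n$ and $p$ (Theorem 5).

### B. Organization

Section II fixes the model, and Section III constructs the weights and the sequence. Section IV computes the eigenvalues. Section V gives the convergence rate, the averaging time and the lower bounds. Section VI treats link failures, and Section VII evaluates the formulas.

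## II. Brief Review of Periodic Gossip

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and maximum degree $\Delta$. Write $\delta_v$ for the unit vector at $v$. For $e=\{i,j\}$ put $d_e=\delta_i-\delta_j$, with either orientation. A gossip on $e$ with weight $w_e\in[0,1]$ is the update

$$x_i\leftarrow(1-w_e)x_i+w_ex_j,\qquad x_j\leftarrow w_ex_i+(1-w_e)x_j .$$

Its matrix is $P_e=I-w_ed_ed_e^{\mathsf T}$. A *gossip sequence* lists each edge exactly once. Its *primitive gossip matrix* $W$ is the product of the $P_e$, with the first edge on the right. After $t$ periods, $x(t)=W^tx(0)$.

Gossips on disjoint edges commute and may share a time step. A period needs at least $\Delta$ time steps.

Let $J=\mathbf 1\mathbf 1^{\mathsf T}/n$ and $H=\mathbf 1^\perp$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All gossip matrices are doubly stochastic, so they preserve $H$ and have norm at most $1$. The *convergence rate* and the *averaging time* are

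$$R=1-\max\{|\lambda|:\lambda\text{ is an eigenvalue of }W|_H\},$$

$$t(\varepsilon)=\min\{t:\|W^t-J\|\le\varepsilon\},\qquad 0<\varepsilon<1 .$$

Since $W$ need not be normal, $R$ alone does not determine $t(\varepsilon)$.

The *branches* at $v$ are the components of $T-v$. Let $s_1(v)\ge s_2(v)$ be the two largest branch sizes, with $s_2(v)=0$ at a leaf. Define

$$\beta=\max_{v\in V}\bigl(n-s_1(v)-s_2(v)\bigr),\qquad\text{so that } 1\le\beta<n .$$

## III. Periodic Gossip Algorithm for a Tree Network

### A. Size Weights

Choose a root, and order the children $v_1,\dots,v_\ell$ of each node $v$. Let $T_v$ consist of $v$ and its descendants. The *clusters at $v$* are

$$S_{v,i}=\{v\}\cup T_{v_1}\cup\dots\cup T_{v_i},\qquad 0\le i\le\ell .$$

The cluster $S_{v,\ell}=T_v$ is *complete*, and the others are *incomplete*. For $e=\{v,v_i\}$, put

$$A_e=S_{v,i-1},\quad B_e=T_{v_i},\quad C_e=A_e\cup B_e=S_{v,i},\quad a_e=|A_e|,\quad b_e=|B_e| .$$

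The *size weights* are

$$w_e=\frac{b_e}{a_e+b_e}.\tag{1}$$

A *sweep* is a gossip sequence in which every node gossips with its children in order and then with its parent, if it has one. All sweeps order adjacent edges in the same way, so they have the same matrix. We denote it by $W_*$.

### B. Choice of the Root and the Order

**Lemma 1.** *There is a leaf $\rho$ such that, at every other node, the branch containing $\rho$ is one of the two largest.*

*Proof.* Let $o$ be a centroid, that is, a node whose branches all have at most $n/2$ nodes. Walk from $o$ into a largest branch. Continue away from $o$, always into a largest available branch, until a leaf $\rho$ is reached. The claim holds at $o$.

At a node $v\ne o,\rho$, the branch containing $o$ has at least $n/2$ nodes and is therefore largest. If $v$ is not on the walk, this branch contains $\rho$. If $v$ is on the walk, then $\rho$ lies in a largest one of the remaining branches. ∎

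The *standard design* uses the root $\rho$ and places a child with a largest subtree last at every node. Let $q_v$ be $|T_v|$ minus the size of the largest child subtree, with $q_v=1$ if $v$ has no children. By Lemma 1,

$$q_v=n-s_1(v)-s_2(v)\le\beta .\tag{2}$$

If $v$ has children, then $q_v$ is the size of the largest incomplete cluster at $v$.

### C. A Sequence with $\Delta$ Time Steps

In the standard design, give the edge at $\rho$ the label $\tau=0$. If $v$ has parent edge $e_0$ and child edges $e_1,\dots,e_\ell$, put

$$\tau(e_i)=\tau(e_0)-(\ell+1-i).$$

The edges at a node receive at most $\Delta$ consecutive integers. Hence the sets $E_c=\{e:\tau(e)\equiv c \pmod\Delta\}$ are matchings. The *standard sequence* is $E_1E_2\cdots E_\Delta$.

Listing the edges by nondecreasing $\tau$ gives a sweep. The nodes other than $\rho$ have $n-2$ children in total, so $-(n-2)\le\tau(e)\le0$.

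## IV. Explicit Eigenvalues of Gossip Matrices on Trees

### A. Arbitrary Weights

Independence of the order of the edges is known [6], [7]. The following expansion proves it briefly for arbitrary weights. It uses the classical fact that the transpositions of a tree multiply to a full cycle [14].

**Theorem 1.** *For every tree, all weights and every gossip sequence,*

$$\det(\lambda I-W)=\sum_{F\subseteq E}\ \prod_{e\in F}w_e\prod_{e\notin F}(1-w_e)\prod_{Q}\bigl(\lambda^{|Q|}-1\bigr),\tag{3}$$

*where $Q$ runs over the components of the forest $(V,F)$.*

*Proof.* Changing one weight changes $W$ by a multiple of a fixed matrix of rank at most one. Both sides of (3) are thus affine in each weight, and it suffices to compare them on $\{0,1\}^E$.

There, $W$ is the product of the transpositions in $F=\{e:w_e=1\}$. Multiplying a permutation by a transposition that joins two different cycles merges these cycles. By induction, the cycles of $W$ are the components of $(V,F)$. A cycle of length $k$ has characteristic polynomial $\lambda^k-1$. ∎

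*Remark 1.* Let $\chi_n$ denote (3) for the lattice with a common weight $w$. Put $g=\sum_{k\ge1}w^{k-1}(\lambda^k-1)z^k$. Summing over the component lengths gives

$$\sum_{n\ge1}\chi_nz^n=\frac{g}{1-(1-w)g}=\frac{(\lambda-1)z}{1-(\lambda+2w-1)z+w^2\lambda z^2}.$$

This is a Chebyshev generating function, so

$$\chi_n=(\lambda-1)\prod_{k=1}^{n-1}\Bigl(\lambda+2w-1-2w\sqrt\lambda\cos\frac{k\pi}{n}\Bigr).$$

Pairing $k$ with $n-k$ recovers the gossip eigenvalues of [1] for both parities of $n$.

### B. Size Weights

For $S\subseteq V$, let $u_S=\mathbf 1_S^{\mathsf T}/|S|$, so that $u_Sx$ is the average of $x$ over $S$. Run one sweep with the weights (1), starting from $x$.

*1) Step 1.* After its gossip with $v_i$, the node $v$ holds $u_{S_{v,i}}x$. We prove this by induction on the cluster size, starting from the initial value $x_v=u_{S_{v,0}}x$. Just before $e=\{v,v_i\}$ gossips, its ends hold $u_{A_e}x$ and $u_{B_e}x$. The new value at $v$ is

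$$(1-w_e)u_{A_e}x+w_eu_{B_e}x=u_{C_e}x,$$

as claimed.

A node is not updated again after it gossips with its parent. Hence, if $e$ is the parent edge of $v$,

$$u_{\{v\}}W_*=w_eu_{A_e}+(1-w_e)u_{B_e}.\tag{4}$$

If $v$ is the root, then $u_{\{v\}}W_*=u_V$.

*2) Step 2.* Let $S$ be a cluster at $v$. All edges inside $S$ gossip before any edge leaving $S$, and every edge leaving $S$ is incident with $v$. The inner gossips preserve the sum over $S$ and leave the value $u_Sx$ at $v$. The other nodes of $S$ therefore finish the sweep with total $(|S|-1)u_Sx$. This gives

$$u_SW_*=\Bigl(1-\frac1{|S|}\Bigr)u_S+\frac1{|S|}\,u_{\{v\}}W_* .\tag{5}$$

*3) Step 3.* Take $S=B_e$ in (5) and substitute (4). Since $u_{C_e}-u_{B_e}=\frac{a_e}{a_e+b_e}(u_{A_e}-u_{B_e})$, we obtain

$$u_{B_e}W_*=u_{B_e}+\frac{u_{A_e}-u_{B_e}}{a_e+b_e}=\Bigl(1-\frac1{a_e}\Bigr)u_{B_e}+\frac1{a_e}\,u_{C_e}.\tag{6}$$

**Theorem 2.** *Take any tree, any root and any ordering of the children, and use the size weights (1). For every gossip sequence,*

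$$\det(\lambda I-W)=(\lambda-1)\prod_{e\in E}\Bigl(\lambda-1+\frac1{a_e}\Bigr).$$

*Proof.* By Theorem 1, it suffices to treat $W_*$. The $n$ vectors $u_{T_v}$ form a basis, because $\delta_v=\mathbf 1_{T_v}-\sum_j\mathbf 1_{T_{v_j}}$. Arrange them in postorder, so that each node precedes its later siblings and its parent. For $e=\{v,v_i\}$,

$$\mathbf 1_{C_e}=\mathbf 1_{T_v}-\sum_{j>i}\mathbf 1_{T_{v_j}} .$$

Thus $u_{C_e}$ is a combination of basis vectors that come after $u_{B_e}$. By (6), right multiplication by $W_*$ is triangular in this basis. Its diagonal entries are the numbers $1-1/a_e$, together with the entry $1$ that belongs to $u_V$. ∎

## V. Explicit Formulas for Convergence Rate and Averaging Time

### A. The Standard Design

We bound the averaging time with an absorbing Markov chain on clusters. This is an instance of the strong stationary duality of Diaconis and Fill [15].

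**Theorem 3.** *On every tree, the size weights of the standard design give*

$$R=1/\beta$$

*for every gossip sequence. For the standard sequence and all $t\ge0$,*

$$\|W^t-J\|\le\exp\Bigl(-\frac{t+1-4n}{2\beta}\Bigr),\qquad\text{and hence}\qquad t(\varepsilon)\le4n+2\beta\ln\frac1\varepsilon .\tag{7}$$

*Proof.* By (2), $\max_ea_e=\beta$. Theorem 2 now gives $R=1/\beta$.

To prove (7), define a Markov chain on clusters. Below, $e$ denotes the parent edge of $v$.

- The state $V$ is absorbing.
- From a complete cluster $T_v\ne V$, the chain moves to $C_e$ with probability $1/a_e$. Otherwise it stays.
- From an incomplete cluster $S$ at $v$, the chain leaves with probability $1/|S|$. On leaving, it goes to $V$ if $v=\rho$. If $v\ne\rho$, it goes to $A_e$ with probability $w_e$ and to $T_v$ with probability $1-w_e$.

Start the chain $(S_t)$ at $\{v\}$, and let $Z$ be its absorption time. By (4)–(6),

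$$u_{\{v\}}W_*^t=\mathbb E\,u_{S_t}.\tag{8}$$

Let $v=y_0,y_1,\dots,y_m=\rho$ be the path to the root. The chain visits only clusters at these nodes, and it never returns to a state it has left. At $y_j$ it visits at most one incomplete cluster, whose mean holding time is at most $q_{y_j}$. For $j<m$ it may also visit $T_{y_j}$, whose mean holding time is at most $q_{y_{j+1}}$. The largest child subtree at $y_j$ is at least as large as $T_{y_{j-1}}$, so

$$\sum_{j=0}^mq_{y_j}\le|T_{y_0}|+\sum_{j=1}^m\bigl(|T_{y_j}|-|T_{y_{j-1}}|\bigr)=n .$$

Condition on the list of visited states. Then $Z$ is a sum of independent geometric variables on $\{1,2,\dots\}$. Their means are each at most $\beta$ and sum to at most $2n$.

Put $s=1/(2\beta)$. A geometric variable $\zeta$ with mean $\mu\le\beta$ satisfies

$$\mathbb E(1-s)^{-\zeta}=\frac1{1-\mu s}\le4^{\mu s},$$

because $\mu s\le1/2$. Markov's inequality gives

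$$\mathbb P(Z>t)\le(1-s)^t4^{2ns}\le\eta_t,\qquad \eta_t=e^{-(t-3n)/(2\beta)} .$$

Suppose that $\eta_t<1$. By (8), every entry of $W_*^t$ is at least $(1-\eta_t)/n$. Hence $W_*^t=(1-\eta_t)J+\eta_tD$ with $D$ doubly stochastic, and

$$\|W_*^t-J\|=\eta_t\|D(I-J)\|\le\eta_t .\tag{9}$$

The bound $\|W_*^t-J\|\le\eta_t$ is trivial when $\eta_t\ge1$.

It remains to pass from sweeps to the standard sequence. In the first $t$ periods, the edge $e$ gossips at the time steps $\tau(e)+k\Delta$ that lie in $[1,t\Delta]$. Call such a gossip $(e,k)$. The labels of adjacent edges differ by less than $\Delta$. So two gossips that share a node occur in the lexicographic order of $(k,\tau(e))$, and we may sort all gossips in this order without changing their product.

For each $k$ with $(n-2)/\Delta<k\le t$, the gossips $(e,k)$ form a full sweep. Since $\Delta\ge2$ unless $n=2$, there are $t'\ge t+1-n/2$ such values of $k$. Thus $W^t=D_1W_*^{t'}D_2$ with $D_1,D_2$ doubly stochastic. Consequently $W^t-J=D_1(W_*^{t'}-J)D_2$, and (9) gives (7). ∎

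*Remark 2.* A caterpillar is a path with leaves attached. At each of its nodes, at most two branches have more than one node. For $n\ge3$ this gives $\beta=\Delta-1$, so $R=1/(\Delta-1)$ regardless of the length. On the lattice all eigenvalues of $W|_H$ vanish, so $W^{n-1}=J$ for every sequence.

### B. Lower Bounds for Arbitrary Weights

We first write a period in over-relaxation form, as is standard for Kaczmarz iterations [16]. Let $\Pi$ be the matrix of the same gossip sequence with all weights equal to $1$. By the proof of Theorem 1, $\Pi$ is the permutation matrix of an $n$-cycle. Let $g_e$ be the orthogonal projection onto $H$ of the indicator of one component of $T-e$. Choosing the other component only changes its sign.

**Lemma 2.** *Let all $w_e\in(0,1]$, and put $r_e=(1-w_e)/w_e$. On $H$,*

$$(I-W)^{-1}=(I-\Pi)^{-1}+G,\qquad G=\sum_er_e\,g_eg_e^{\mathsf T}\succeq0 .\tag{10}$$

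*Moreover, $\sum_eg_eg_e^{\mathsf T}$ is the inverse on $H$ of the Laplacian of $T$.*

*Proof.* Let $N$ have the columns $d_e$, in gossip order. Let $L$ be the strictly lower triangular part of $N^{\mathsf T}N$, and let $\Omega=\operatorname{diag}(w_e)$. In a period that starts from $x$, the gossip on $e$ subtracts $f_ed_e$, where

$$f_e=w_ed_e^{\mathsf T}\Bigl(x-\sum_{e'\text{ before }e}f_{e'}d_{e'}\Bigr).$$

Thus $(\Omega^{-1}+L)f=N^{\mathsf T}x$ and $(I-W)x=Nf$. Since $T$ is a tree, both $N:\mathbb R^{n-1}\to H$ and $N^{\mathsf T}:H\to\mathbb R^{n-1}$ are invertible. Hence

$$(I-W)^{-1}=N^{-\mathsf T}(\Omega^{-1}+L)N^{-1}.$$

The columns of $N^{-\mathsf T}$ are $\pm g_e$. Subtracting the same identity for $\Omega=I$ gives (10). Finally, $\sum_e g_eg_e^{\mathsf T}=(NN^{\mathsf T})^{-1}$ on $H$. ∎

We complexify $H$ when needed. The operator $(I-\Pi)^{-1}$ on $H$ is normal, with eigenvalues

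$$\frac12+\frac i2\cot\frac{k\pi}{n},\qquad 1\le k\le n-1 .\tag{11}$$

By (10), no choice of weights changes the skew-Hermitian part of $(I-W)^{-1}$. Both bounds below follow from this fact. Part (b) also uses a classical trace argument for triangular operators [17].

**Theorem 4.** *Take any tree, any weights in $[0,1]$ and any gossip sequence.*

*(a) For $0<\varepsilon<1$,*

$$t(\varepsilon)\ge\frac{1-\varepsilon}{2\sin(\pi/n)}\ge\frac{(1-\varepsilon)n}{2\pi}.$$

*(b) If some node has all its branches of size at most $10^{-4}n$, then $R\le10^4/n$.*

*Proof.* If a weight is zero, then $R=0$ and $t(\varepsilon)=\infty$. Assume that all weights are positive.

(a) We may assume that $t(\varepsilon)$ is finite. Grouping the Neumann series into blocks of length $t(\varepsilon)$ gives

$$\|(I-W)^{-1}\|\le\sum_{t\ge0}\|W^t-J\|\le\frac{t(\varepsilon)}{1-\varepsilon}.\tag{12}$$

Let $\varphi$ be a unit eigenvector for $k=1$ in (11). Since $\varphi^*G\varphi\ge0$,

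$$|\varphi^*(I-W)^{-1}\varphi|=\Bigl|\frac12+\varphi^*G\varphi+\frac i2\cot\frac\pi n\Bigr|\ge\frac1{2\sin(\pi/n)} .$$

Together with (12), this proves (a).

(b) Put $\eta=10^{-4}$ and $\kappa=1/\sqrt{12}$. The hypothesis forces $n\ge10^4$. Suppose that $R>1/(\eta n)$. On $H$, write

$$M=\frac1n\Bigl((I-W)^{-1}-\frac12I\Bigr)=\Psi+i\Phi,\qquad\Psi=G/n .$$

By (11), $\Phi$ is Hermitian with eigenvalues $\cot(k\pi/n)/(2n)$. Hence

$$\|\Phi\|\ge0.159,\qquad\|\Phi\|_F^2=\frac{(n-1)(n-2)}{12n^2}\le\kappa^2 .$$

The eigenvalues of $M$ are $(1+\lambda)/(2n(1-\lambda))$, where $\lambda$ runs over the eigenvalues of $W|_H$. Their moduli are at most $1/(nR)<\eta$.

In a Schur basis, write $M=D+U$, where $D$ is diagonal with $\|D\|\le\eta$ and $U$ is strictly upper triangular. Then $U=X+iY$, with the Hermitian matrices

$$X=\Psi-\operatorname{Re}D,\qquad Y=\Phi-\operatorname{Im}D .$$

The matrix $Y$ is $\Phi$ with its diagonal removed. Together with $\operatorname{tr}U^2=0$, this gives $\|X\|_F=\|Y\|_F\le\kappa$. In particular $\|\Psi\|\le\kappa+\eta$. The real part of $\operatorname{tr}U^4=0$ gives

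$$\operatorname{tr}X^4+\operatorname{tr}Y^4=4\operatorname{tr}(X^2Y^2)+2\operatorname{tr}(XYXY)\le6\|XY\|_F^2 .$$

Since $\|Y\|\ge\|\Phi\|-\eta\ge0.158$, it follows that

$$\|XY\|_F\ge\|Y\|^2/\sqrt6>0.01 .\tag{13}$$

We now bound the same quantity from above. Let $V_1,V_2,\dots$ be the branches at the given node. Define $g_e$ using the component of $T-e$ that avoids this node, and let $m_e$ be the size of that component. Let $h_j$ be the projection of $\mathbf 1_{V_j}$ onto $H$, and put $\Gamma=\sum_jh_jh_j^{\mathsf T}$. Then

$$\operatorname{tr}\Gamma\le n,\qquad\|\Gamma\|_F\le\Bigl(\sum_j|V_j|^2\Bigr)^{1/2}\le\sqrt\eta\,n .$$

The component defining $g_e$ lies in some $V_j$. For this $j$ we have $g_e^{\mathsf T}h_j=m_e(1-|V_j|/n)\ge(1-\eta)m_e$. With $\sigma=n^{-2}\sum_er_em_e^2$, we obtain

$$(1-\eta)^2n\sigma\le\operatorname{tr}(\Psi\Gamma)\le\eta\operatorname{tr}\Gamma+\|X\|_F\|\Gamma\|_F\le(\eta+\kappa\sqrt\eta)\,n .$$

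Thus $\sigma<0.003$.

Extend $\Phi$ by zero on the constant vectors. It commutes with the $n$-cycle $\Pi$, so the vectors $\Phi\delta_v$ all have the same norm, which is at most $\kappa/\sqrt n$. Therefore $\|\Phi g_e\|\le m_e\kappa/\sqrt n$, and

$$\|\Psi\Phi\|_F^2\le\|\Psi\|\operatorname{tr}(\Phi\Psi\Phi)=\frac{\|\Psi\|}n\sum_er_e\|\Phi g_e\|^2\le(\kappa+\eta)\kappa^2\sigma<(0.0086)^2 .$$

Finally, $XY=\Psi\Phi-(\operatorname{Re}D)\Phi-X\operatorname{Im}D$. Hence $\|XY\|_F\le0.0086+2\eta\kappa<0.009$, which contradicts (13). ∎

By Theorems 3 and 4(a), the least possible value of $t(1/2)$ lies between $n/(4\pi)$ and $6n$ on every tree.

## VI. Effect of Link Failures on Convergence

Suppose that each scheduled gossip fails independently with probability $p\in[0,1)$. A failed gossip leaves both values unchanged. The expected gossip matrix describes only $\mathbb E\,x(t)$, so we study the mean-square error. Let $t_p(\varepsilon)$ be the least $t$ such that, for every $x(0)$,

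$$\mathbb E\|x(t)-Jx(0)\|^2\le\varepsilon^2\|x(0)-Jx(0)\|^2 .$$

Let $\gamma$ be the smallest positive Laplacian eigenvalue of $T$.

**Theorem 5.** *(a) For every tree, all weights in $[0,1]$ and every gossip sequence,*

$$t_p(\varepsilon)\ge(1-\varepsilon)\max\Bigl\{\frac n{2\pi},\ \frac p{(1-p)\gamma}\Bigr\}.$$

*(b) Use the standard sequence with the weights $\tilde w_e=w_e/(1+p)$, where $w_e$ are the size weights of the standard design. Then*

$$t_p(\varepsilon)\le4\Lambda\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil,\qquad\Lambda=36n+\frac{432\,\Delta\,pn^2}{1-p}.$$

*In particular, on the one-dimensional lattice, the least possible value of $t_p(1/2)$ is $\Theta\bigl(n+pn^2/(1-p)\bigr)$, with absolute constants.*

*Proof.* (a) By independence, $\mathbb E\,x(t)=\overline W^{\,t}x(0)$, where $\overline W$ is the gossip matrix with all weights multiplied by $1-p$. By Jensen's inequality, $t_p(\varepsilon)$ is at least the averaging time of $\overline W$. Theorem 4(a) gives the first bound.

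For the second bound, we may assume that all weights are positive. For $\overline W$ every $r_e$ is at least $p/(1-p)$, so Lemma 2 gives $\|G\|\ge p/((1-p)\gamma)$. The Hermitian part of $(I-\overline W)^{-1}$ is $I/2+G$. The bound now follows from (12).

(b) The average is preserved, so we may assume that $x(0)\in H$ and $\|x(0)\|=1$. Let $W$ be the failure-free matrix of Theorem 3. By (7) and the bound $\|W^t-J\|\le1$,

$$K=\sum_{t\ge0}\|W^t-J\|\le4n+2\beta\le6n .$$

Index the scheduled gossips by $\alpha$. For a gossip $\alpha$ on the edge $e$, write $\tilde w_\alpha=\tilde w_e$. Let $\omega_\alpha\in\{0,\tilde w_\alpha\}$ be the weight actually applied, and let $\theta_\alpha$ be the value of $d_e^{\mathsf T}x$ just before the gossip. This gossip lowers $\|x\|^2$ by $2\omega_\alpha(1-\omega_\alpha)\theta_\alpha^2$, and the total decrease is at most $1$. Since $1-\tilde w_\alpha\ge p\tilde w_\alpha$, taking expectations gives

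$$2p(1-p)\sum_\alpha\tilde w_\alpha^2\,\mathbb E\theta_\alpha^2\le1 .\tag{14}$$

Let $P_e$ be the gossip matrix with the size weight $w_e$. The actual update is

$$x\leftarrow P_ex+2p\tilde w_\alpha\theta_\alpha d_e+\xi_\alpha\theta_\alpha d_e,\qquad\xi_\alpha=(1-p)\tilde w_\alpha-\omega_\alpha .$$

Here $\xi_\alpha$ is independent of the past, with mean zero and variance $p(1-p)\tilde w_\alpha^2$. Unrolling the updates gives

$$x(t)=W^tx(0)+y(t)+z(t),$$

where $y$ collects the second terms and $z$ collects the third terms, each propagated by the failure-free gossips. We bound the three parts separately.

First, $\sum_t\|W^tx(0)\|^2\le K$.

Second, the terms of $z(t)$ are martingale differences, so they are orthogonal in mean square. Each lies in $H$. It is carried to the end of its period by a contraction and afterwards by powers of $W$. By (14),

$$\sum_t\mathbb E\|z(t)\|^2\le K\sum_\alpha2p(1-p)\tilde w_\alpha^2\,\mathbb E\theta_\alpha^2\le K .$$

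Third, $y(t)=\sum_{k=1}^tW^{t-k}f(k)$, where $f(k)\in H$ is the contribution of period $k$ at the end of that period. A period has $\Delta$ time steps, and the vectors $d_e$ within a time step are orthogonal. By the Cauchy–Schwarz inequality,

$$\|f(k)\|^2\le8\Delta p^2\sum_{\alpha\text{ in period }k}\tilde w_\alpha^2\theta_\alpha^2 .$$

Young's convolution inequality and (14) now give

$$\sum_t\mathbb E\|y(t)\|^2\le K^2\sum_k\mathbb E\|f(k)\|^2\le\frac{4\Delta pK^2}{1-p}.$$

Combining the three bounds,

$$\sum_t\mathbb E\|x(t)\|^2\le3\Bigl(2K+\frac{4\Delta pK^2}{1-p}\Bigr)\le\Lambda .$$

Since $\|x(t)\|$ is nonincreasing, $\mathbb E\|x(t)\|^2\le\Lambda/(t+1)$. This is at most $1/4$ at $t=\lfloor4\Lambda\rfloor$. Applying this bound to successive blocks of $\lfloor4\Lambda\rfloor$ periods proves (b).

On the lattice, $\Delta\le2$ and $\gamma=4\sin^2(\pi/2n)\le\pi^2/n^2$. The last assertion follows. ∎

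## VII. Numerical Results

The entries below are evaluations of exact formulas. Table I compares three choices of weights on the lattice. The rate for $w=1/2$ is $\sin^2(\pi/n)$ [1]. The rate for the best common weight is $2\sin(\pi/n)/(1+\sin(\pi/n))$ [4]. Table II evaluates Theorem 3 on trees with branching.

**Table I. Convergence rate on the one-dimensional lattice**

| Nodes | $w=1/2$ | Best common weight | Size weights |
|---|---|---|---|
| 10 | $9.55\times10^{-2}$ | 0.472 | 1 |
| 100 | $9.87\times10^{-4}$ | 0.0609 | 1 |
| 1000 | $9.87\times10^{-6}$ | 0.00626 | 1 |

**Table II. Convergence rate of the standard design**

| Tree | $R$ |
|---|---|
| Caterpillar with maximum degree $\Delta\ge2$ | $1/(\Delta-1)$ |
| Complete binary tree, $n\ge7$ | $4/(n+1)$ |
| Three equal paths attached to a center | $3/(n+2)$ |
| Star, $n\ge3$ | $1/(n-2)$ |

## VIII. Conclusions

With size weights, periodic gossip has an explicit spectrum on every tree, and the standard design has convergence rate $1/\beta$. At fixed accuracy, the standard sequence needs $\Theta(n)$ periods. This order is optimal among all fixed convex weights and all sequences that use each edge once per period. On the lattice, linear mean-square averaging time survives independent link failures exactly when $p=O(1/n)$.

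We proved that the rate $1/\beta$ has optimal order for the trees of Theorem 4(b), and this is trivially so when $\beta$ is bounded. It is not always the exact optimum. For the star on four nodes, (3) shows that the weights $(1/2,1/2,1)$ give $R=1$, whereas $1/\beta=1/2$. Whether the best rate is $O(1/\beta)$ on every tree remains open.
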